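# SET CONTAINMENT WITH STRICT INEQUALITIES IS UNDECIDABLE FOR TRANSLATION-INVARIANT LINEAR SYSTEMS ON $\mathbb{Z}^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the containment of a convex set in a reverse convex set when the unknowns are indexed by $\mathbb Z^d$ and both sets are defined by the translates of finitely many rational linear inequalities. Suppose that the complement of the reverse convex set is closed and confined to a cube. If the convex set is defined by weak inequalities, one finite linear program decides the containment. If a strict inequality is allowed and $d\ge3$, the problem is $\Pi^0_2$-complete, so it has no dual characterization by finite checkable certificates. Without the cube and for $d\ge4$, it is $\Pi^1_1$-complete, so arithmetically checkable infinite sequences of multipliers do not suffice either.

*Key words and phrases.* set containment, strict inequalities, reverse convex set, Farkas lemma, undecidability.

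## 1. Introduction

A dual characterization of an inclusion $A\subset B$ replaces a statement about all points of $A$ by the existence of a certificate. Mangasarian [11] gave such characterizations for finite systems, and Jeyakumar [9] for infinite convex systems. Strict inequalities were admitted by Goberna and Rodríguez [6] and by Goberna, Jeyakumar and Dinh [5]. Suzuki [14] treated arbitrary families of strict and weak quasiconvex inequalities in $\mathbb R^n$. At the end of his Section 4 he considers a reverse convex set $B=\{h>\alpha\}$ with compact complement. Separation settles the case in which $A$ is defined by weak inequalities. He observes that it fails when $A$ is defined by infinitely many strict ones, and describes that case as hard.

Characterizations for infinite systems involve hulls of infinite unions, so they leave open whether a containment can be verified. This question makes sense when the system is given by finite data. A basic class of this kind consists of the translates of finitely many linear inequalities, with unknowns indexed by $\mathbb Z^d$.

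For $d=1$, ten Dam and Nieuwenhuis [4] conjectured a Farkas lemma with finitely many multipliers, and Borisevich [3] recently found a counterexample. On the half-line, inconsistency of such a system is the termination problem for linear constraint loops. For weak inequalities over the reals, this has just been shown to be decidable [10, 15] and coNP-complete [15]. We know of no corresponding result in higher dimensions.

In this paper, $A$ and $C$ are solution sets of such systems, $C$ is defined by weak inequalities, and $B$ is the complement of $C$. We prove that deciding $A\subset B$ has the following complexity (Theorem 6).

| | $A$ weak | $A$ strict and weak |
|---|---|---|
| $C$ confined to a cube, $d\ge3$ | polynomial time | $\Pi^0_2$-complete |
| $C$ arbitrary, $d\ge4$ | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

The first row is the lattice version of the two cases contrasted in [14]. The lower bounds use only linear inequalities, so they hold for every class of quasiconvex constraints that contains these. They concern infinitely many unknowns and do not restrict characterizations in $\mathbb R^n$.

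The usual tiling argument [2] does not apply here. There is no integrality condition, boundary condition or distinguished site, and every average of translates of a solution is a solution. Any local picture of a computation can therefore be averaged away. We store the computation in the *asymptotic velocities* of moving masses, which averaging does not change. Two marginals of a mass concentrated near a line differ by a dilation, and dilations by $2$, $3$ and $5$ act as counters. The main difficulty is to equate marginals by local inequalities in bounded unknowns without losing mass at infinity. This is done in Proposition 3.

The encoding of counters by primes is Minsky's [12], and Theorem 3 uses the occupation measure argument familiar from Markov decision processes. Section 3 consists of standard arguments.

## 2. Notation and Preliminaries

A *field* is a function $F:\mathbb Z^d\to\mathbb R$, and $\Delta_uF(v)=F(v+u)-F(v)$. Relations between fields are meant pointwise. A *local form* in the fields $X=(X_1,\dots,X_n)$ is a finite sum
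$$\ell(X)=c+\sum_{j,u}a_{j,u}X_j(u)$$
with rational coefficients. Its translate $\ell^v$ is obtained by replacing $X_j(u)$ by $X_j(v+u)$.

**Definition 1.** A *lattice system* is a finite list of conditions, each either *weak* ($\ell^v\le0$ for all $v$) or *strict* ($\ell^v<0$ for all $v$). The system is *weak* if all its conditions are weak, and *homogeneous* if all constants $c$ vanish. It is *bounded* if it includes $-1\le X_j\le1$ for every $j$.

The dimension $d$ is fixed, and $n$ is part of the input. The solution set $C$ of a weak system is convex, translation-invariant, and closed in the product topology. It is compact if the system is bounded. Its complement is the reverse convex set $\{\Phi>0\}$, where the lower semicontinuous convex function $\Phi$ is the supremum of all the translated forms.

**Proposition 1.** Let $C$ be the solution set of a bounded weak system, and let $\ell_1,\dots,\ell_m$ ($m\geq 1$) be local forms that are nonpositive on $C$. The following are equivalent.

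(i) Some $X\in C$ satisfies $\ell_i^v(X)<0$ for all $i$ and $v$.

(ii) For each $i$, some $X^i\in C$ satisfies $\ell_i(X^i)<0$.

*Proof.* Assume (ii), and combine all translates of all the $X^i$ with positive weights of sum one. The series converges to a point of $C$ that satisfies (i). The other implication is immediate. $\square$

We use the arithmetical and analytical hierarchies as in [13], with computable many-one reductions.

**Definition 2.** A *machine* is a finite directed graph with an initial state. Each transition $\tau$ carries a displacement $\delta_\tau\in\{-1,0,1\}^3$, a guard $J_\tau\subset\{1,2,3\}$, a rational weight $w_\tau>0$, and a mark $\eta_\tau\in\{0,1\}$. Let $\mathbb N^J$ be the set of nonnegative integer vectors that vanish outside $J$.

A *run* is an infinite path $\tau_0,\tau_1,\dots$ from the initial state such that the vectors $a_0=0$, $a_{i+1}=a_i+\delta_{\tau_i}$ satisfy $a_i\in\mathbb N^{J_{\tau_i}}$ for all $i$. We put
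$$W_i=\prod_{j<i}w_{\tau_j},\qquad z_i=\sum_{j<i}\eta_{\tau_j},$$
and write $|a|$ for the sum of the coordinates of $a$.

A nondeterministic two-counter machine is a special case, with weights $1$, an unused third counter, and at most one counter changed at each step. A zero test is a guard, and a path that decrements an empty counter cannot be continued. We need two known facts.

**Proposition 2.** For two-counter machines:

(i) the existence of a run with finitely many marked transitions is $\Sigma^0_2$-hard;

(ii) the existence of a run with infinitely many marked transitions is $\Sigma^1_1$-hard.

For (i), finiteness of a computably enumerable set is $\Sigma^0_2$-complete [13]. By [12], a deterministic two-counter machine that never halts can enumerate the set and use one marked transition for each new element. Statement (ii) is the recurrence problem of [8], in the form given in [1].

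## 3. Dual characterizations for bounded systems

We begin with weak inequalities, which may here be quasiconvex. See [7, Proposition 26] for the case of a half-line.

**Theorem 1.** Let $N\subset\mathbb Z^d$ be finite and nonempty. Let $\Omega\subset[-1,1]^{N\times\{1,\dots,n\}}$ be defined by any family of weak lower semicontinuous quasiconvex inequalities. The following are equivalent.

(i) Some $X$ has all its windows $(X(v+u))_{u\in N}$ in $\Omega$.

(ii) Some constant $X$ has this property.

*Proof.* The set $\Omega$ is compact and convex. Assume (i), and average the windows over $v\in\{-R,\dots,R\}^d$. The average belongs to $\Omega$, and its entries at two points of $N$ differ by $O(1/R)$. Every limit point is therefore a constant window in $\Omega$. The converse is trivial. $\square$

Next we give an asymptotic Farkas lemma. By Proposition 1, it also characterizes inconsistency in the presence of strict inequalities.

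**Theorem 2.** Let $C$ be the solution set of a bounded weak system with forms $\ell_i$, and let $\ell$ be a local form. The following are equivalent.

(i) $C\subset\{\ell\le0\}$.

(ii) For every rational $\varepsilon>0$, the form $\ell-\varepsilon$ is a finite nonnegative rational combination of the forms $\ell_i^v$ and the constant $-1$.

In particular, (i) is a $\Pi^0_2$ property of the data.

*Proof.* Clearly (ii) implies (i). Assume (i). By compactness, $\varepsilon-\ell\le0$ is inconsistent with finitely many of the inequalities $\ell_i^v\le0$. The finite Farkas lemma gives
$$\sum\lambda_{i,v}\ell_i^v+\mu(\varepsilon-\ell)=1$$
with nonnegative rational multipliers. If $\mu>0$, divide by $\mu$.

If $\mu=0$, every rational constant is a combination of the required kind. So is $\ell-c$ for a suitable constant $c$, by the bounds $\pm X_j-1\le0$. Hence so is $\ell-\varepsilon$. $\square$

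## 4. Containment of a convex set in a halfspace

In this section we translate machines into linear equations with dilations, and then translate those equations into lattice systems.

**Definition 3.** For $f:\mathbb Q_{>0}\times\mathbb Z\to[0,\infty)$, $r\in\mathbb Q_{>0}$ and $\eta\in\{0,1\}$, put
$$D_{r,\eta}f(\xi,z)=f(\xi/r,z-\eta).$$
A *dilation program* is a finite list of equations $\sum_ic_iD_{r_i,\eta_i}f_i=0$ with rational $c_i$. It has finitely many unknowns, two of which are named $s$ and $h$.

A solution is *admissible* if

- $f(\cdot,z)$ is summable for every unknown $f$ and every $z$,
- $h(\xi,z)=0$ whenever $\xi\ne1$, and
- $s(1,z)>0$ for some $z$.

An admissible solution is *regular* if $s$ is the indicator of $(1,0)$ and all unknowns vanish for $\xi$ above some fixed bound. A program is *flat* if all $\eta_i$ are zero. In that case we omit $z$.

Inequalities can be included in a program by adding slack unknowns.

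**Theorem 3.** From a machine one can compute a dilation program, flat if no transition is marked, with the following properties.

(i) If the program has an admissible solution, the machine has a run such that $\sum_{i:z_i=z}W_i<\infty$ for every $z$.

(ii) If the machine has a run such that $\sum_{i:z_i=z}W_i4^{|a_i|}<\infty$ for every $z$, the program has a regular solution.

*Proof.* Let $(p_1,p_2,p_3)=(2,3,5)$. The map $\gamma(a)=\prod_jp_j^{-a_j}$ is injective on $\mathbb Z^3$. Put $T_J=\frac14\sum_{j\in J}D_{1/p_j,0}$. For each fixed $z$, this operator has $\ell^1$-norm at most $3/4$.

The unknowns are $s$, $h$, a function $f_\tau$ for each transition, and a function $g_J$ for each $J\subset\{1,2,3\}$. Let $\theta_0$ be the initial state. For every state $\theta$, transition $\tau$ and set $J$, we require
$$\sum_{\tau\text{ leaves }\theta}f_\tau\ \ge\ \mathbf 1_{\theta=\theta_0}\,s+\sum_{\tau\text{ enters }\theta}w_\tau D_{\gamma(\delta_\tau),\eta_\tau}f_\tau,\tag{1}$$
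$$f_\tau\le g_{J_\tau},\qquad g_J\le h+T_Jg_J.\tag{2}$$

(i) Iterating (2) gives $g_J\le\sum_{k\ge0}T_J^kh$. Hence $f_\tau(\cdot,z)$ is supported in $\gamma(\mathbb N^{J_\tau})$. After a shift in $z$, we may assume that $\varepsilon=s(1,0)>0$.

For a configuration $c=(\theta,a,z)$ and a transition $\tau$ leaving $\theta$, write $f_\tau(c)=f_\tau(\gamma(a),z)$. Let $m(c)$ be the sum of these numbers. Start at $c_0=(\theta_0,0,0)$, and at $c$ choose $\tau$ with probability $f_\tau(c)/m(c)$. By (1), $m$ is positive at every configuration reached. By the support property, the random path is almost surely a run.

Let $u_k(c)=\mathbb E\sum_{i<k}W_i\mathbf 1_{c_i=c}$. Then
$$u_{k+1}(c')=\mathbf 1_{c'=c_0}+\sum_{c\xrightarrow{\tau}c',\ m(c)>0}w_\tau\frac{f_\tau(c)}{m(c)}u_k(c).$$
Induction and (1) give $\varepsilon u_k\le m$. Sum over the configurations with a given $z$ and let $k\to\infty$. This shows that $\mathbb E\sum_{i:z_i=z}W_i<\infty$. Almost surely, all these countably many sums are finite.

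(ii) Let $C_z$ be the sum in the hypothesis. Define $f_\tau(\gamma(a),z)$ as the sum of $W_i$ over the indices with $(\tau_i,a_i,z_i)=(\tau,a,z)$, and put $f_\tau=0$ elsewhere. Let $s$ be the indicator of $(1,0)$. Then (1) holds with equality.

Put $h(\xi,z)=C_z\mathbf 1_{\xi=1}$ and $g_J=\sum_kT_J^kh$. For $a\in\mathbb N^{J_\tau}$,
$$g_{J_\tau}(\gamma(a),z)\ge4^{-|a|}C_z\ge f_\tau(\gamma(a),z),$$
so (2) holds. All unknowns, including the slack unknowns, are summable for each $z$ and vanish for $\xi>30$. $\square$

We now introduce three blocks of homogeneous weak inequalities on $\mathbb Z^3$. Points are written $v=(t,x,y)$, and $e_t,e_x,e_y$ are the unit vectors. Each use of a block has its own auxiliary fields.

**Definition 4.** For fields $P,H$ and a nonzero vector $u$, the block $\Sigma_uP\preceq H$ is
$$P\ge0,\qquad\Delta_uH=0,\qquad\Delta_uF=P,\qquad0\le F\le H.$$

By telescoping, it implies $\sum_jP(v+ju)\le H(v)$. Conversely, if $P\ge0$, $\Delta_uH=0$ and this bound holds, then $F(v)=\sum_{j\ge1}P(v-ju)$ solves the block.

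**Definition 5.** Let $\{u,u'\}=\{e_x,e_y\}$. The block $Y\approx_u0$ is
$$\Delta_{u'}Y=\Delta_uG,\qquad-K\le G\le K,\qquad\Sigma_uK\preceq H.$$

The transversal difference $\Delta_{u'}$ is what will keep the auxiliary fields bounded.

**Proposition 3.** (i) Suppose that $Y\approx_u0$ holds and that $Y$ is absolutely summable on every plane $t=\text{const}$. Then $\sum_jY(v+ju)=0$ for every $v$.

(ii) Suppose that these line sums vanish and that $Y=0$ for $t<0$. Suppose also that there is a constant $c$ such that, for $t\ge0$, $Y(t,x,y)=0$ unless $|x|,|y|\le c(t+1)$, and
$$\sum_j|\Delta_{u'}Y(v+ju)|\le\frac c{t+1}.$$
Then $Y\approx_u0$ can be solved with bounded auxiliary fields.

*Proof.* (i) The field $G$ is absolutely summable on each line in direction $u$, so $\Delta_uG$ has zero sum on that line. Hence the line sums of $Y$ are equal on all the parallel lines of one plane. These sums form a summable sequence, so they are zero.

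(ii) Put $G(v)=\sum_{j\ge1}\Delta_{u'}Y(v-ju)$. For $t\ge0$ we have $|G|\le c/(t+1)$. Since the line sums vanish, $G$ is nonzero at no more than $2c(t+1)+1$ points of each line. Take $K=|G|$ and $H=c(2c+1)$. $\square$

Let $\beta,\beta'$ be independent random variables taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and put
$$\Lambda F(v)=\mathbb E\,F(v+\beta e_x+\beta'e_y).$$
Let $b_t$ be the distribution of a sum of $t$ independent copies of $\beta$. It is supported in $[-t,t]$, and its characteristic function is $\cos^{2t}(\phi/2)$. Fourier inversion gives
$$|b_t(j+1)-b_t(j)|\le\frac1{2\pi}\int_{-\pi}^{\pi}2\Big|\sin\frac\phi2\Big|\cos^{2t}\frac\phi2\,d\phi=\frac4{\pi(2t+1)}\le\frac2{t+1}.\tag{3}$$

**Definition 6.** Let $\omega$ be one of the following linear functions, with the indicated basis of $\mathbb Z^3$.

- $\omega=qx-py$, where $p,q$ are coprime positive integers. Take $u=(0,p,q)$, $u'=e_t$, and $u''=(0,x_0,y_0)$ with $qx_0-py_0=1$.
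- $\omega=y-t$. Take $u=e_x$, $u'=e_t+e_y$, and $u''=e_y$.

The block $P\parallel\omega$ is
$$\Sigma_uP\preceq\kappa,\qquad\kappa(v+u')\ge\Lambda\kappa(v),\qquad\Sigma_{u''}\kappa\preceq H,\qquad\Delta_uH=\Delta_{u'}H=0.$$

**Proposition 4.** (i) If $P\parallel\omega$ holds, the sums $\sum_{x,y}P(t,x,y)$ are bounded in $t$. Moreover, for every $\rho>0$,
$$\sum_{(x,y):\,|\omega(t,x,y)|>\rho t}P(t,x,y)\to0\qquad(t\to\infty).$$

(ii) Let $P=0$ for $t<0$. Suppose that there are $M$ and an integer $L$ such that, for every $t\ge0$, $P(t,\cdot,\cdot)$ is a nonnegative combination, of total weight at most $M$, of functions $b_t(x-x')b_t(y-y')$ with $|\omega(t,x',y')|\le L$. Then $P\parallel\omega$ can be solved with bounded auxiliary fields.

*Proof.* The functions $t$ and $\omega$ are the coordinates along $u'$ and $u''$. So a $u$-invariant field has the form $\kappa(v)=\kappa_t(\omega(v))$. Let $\pi$ be the distribution of $\omega(0,\beta,\beta')$, which is symmetric and finitely supported. Apart from $\Sigma_uP\preceq\kappa$, the block says that $H$ is constant and that
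$$\kappa_t\ge0,\qquad\kappa_{t+1}\ge\pi*\kappa_t,\qquad\|\kappa_t\|_1\le H.$$

(i) The line sums of $P$ in direction $u$ are dominated by $\kappa_t$, so it suffices to prove the assertions for $\kappa_t$. The bound is given. Put $\nu_0=\kappa_0$ and $\nu_j=\kappa_j-\pi*\kappa_{j-1}\ge0$ for $j\ge1$. Then
$$\kappa_t=\sum_{j=0}^t\pi^{*(t-j)}*\nu_j,\qquad\sum_j\|\nu_j\|_1\le H.$$
For fixed $j$, the mass of the $j$th term outside $[-\rho t,\rho t]$ tends to zero by the law of large numbers. That mass is at most $\|\nu_j\|_1$, so dominated convergence applies.

(ii) Take $\kappa_t=M\,\pi^{*t}*\mathbf 1_{[-L,L]}$ for $t\ge0$, $\kappa_t=0$ for $t<0$, and $H=M(2L+1)$. $\square$

The next theorem is the central step. We write the points of $\mathbb Z^4$ as $(t,x,y,z)$ and call the sets $z=\text{const}$ *layers*. A block imposed on $\mathbb Z^4$ acts on each layer separately.

**Theorem 4.** From a dilation program one can compute a homogeneous weak lattice system on $\mathbb Z^4$ with the following properties.

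(i) In every solution, $X_1$ is nonnegative and summable on each $(x,y)$-plane. If $X_1\ne0$ in some solution, the program has an admissible solution.

(ii) If the program has a regular solution, the system has a solution with $X_1(0)=1$ that is bounded on each layer.

For a flat program the same statements hold with a system on $\mathbb Z^3$, and the solution in (ii) is bounded.

*Proof.* Introduce a field $P_{f,r}$ for each unknown $f$ and each ratio $r$ that equals $1$ or occurs in the program. Write $r=p/q$ in lowest terms, put $X_1=P_{s,1}$, and impose
$$P_{f,r}\parallel qx-py,\tag{4}$$
$$P_{f,r}-P_{f,1}\approx_{e_x}0,\tag{5}$$
$$\sum_ic_iP_{f_i,r_i}(\,\cdot-\eta_ie_z)\approx_{e_y}0\quad\text{for each equation of the program},\tag{6}$$
$$P_{h,1}\parallel y-t,\tag{7}$$
$$P_{s,1}(v+e_t+e_x+e_y)\ge\Lambda P_{s,1}(v).\tag{8}$$
For a flat program no shift in $z$ occurs, and we delete this coordinate throughout.

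(i) The first assertion follows from (4). Now fix a solution with $X_1\ne0$. For $t\ge1$, consider the measure on $\mathbb R^2$ that puts mass $P_{f,r}(t,x,y,z)$ at $(x/t,y/t)$. By (4), its total mass is bounded in $t$ for fixed $z$.

Denote its first marginal by $\lambda^{t,z}_{f,r}$. By (5) and Proposition 3(i), its second marginal $\mu_f^{t,z}$ does not depend on $r$. In the same way, (6) gives
$$\sum_ic_i\lambda^{t,z-\eta_i}_{f_i,r_i}=0.\tag{9}$$
By a diagonal argument, there is a sequence $t\to\infty$ along which every $\mu_f^{t,z}$ converges vaguely to a finite measure $\mu_f^z$ on $\mathbb R$.

Let $\psi$ be continuous with compact support. If $|qx-py|\le\rho t$, then $|x/t-ry/t|\le\rho$. By (4) and Proposition 4(i), the mass of all other points tends to zero. Since $\psi$ is uniformly continuous and $\rho$ is arbitrary,
$$\int\psi\,d\lambda^{t,z}_{f,r}-\int\psi(r\xi)\,d\mu_f^{t,z}(\xi)\to0.$$
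Thus $\lambda^{t,z}_{f,r}$ converges vaguely to the image of $\mu_f^z$ under $\xi\mapsto r\xi$. Pass to the limit in (9), and evaluate the resulting identity of measures at single points. The functions
$$f(\xi,z)=\mu_f^z(\{\xi\}),\qquad\xi\in\mathbb Q_{>0},$$
solve the program and are summable for each $z$.

By (7), each $\mu_h^z$ is supported at $1$. Finally, let $\varepsilon=P_{s,1}(t_0,x_0,y_0,z_0)>0$. Iterating (8) gives
$$P_{s,1}(t_0+k,x,y,z_0)\ge\varepsilon\,b_k(x-x_0-k)\,b_k(y-y_0-k).$$
By the law of large numbers, every compact neighborhood of $1$ has $\mu_s^{z_0}$-measure at least $\varepsilon$. Hence $s(1,z_0)\ge\varepsilon$, and the solution is admissible.

(ii) Given a regular solution, put $P_{f,r}=0$ for $t<0$. For $t\ge0$ put
$$P_{f,r}(t,x,y,z)=\sum_\xi f(\xi,z)\,b_t(x-\lfloor r\xi t\rfloor)\,b_t(y-\lfloor\xi t\rfloor).$$
We have $-q<q\lfloor r\xi t\rfloor-p\lfloor\xi t\rfloor<p$, and $h$ is supported at $\xi=1$. So Proposition 4(ii) solves (4) and (7) in each layer.

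For $t\ge0$, the field $P_{s,1}$ equals $b_t(x-t)b_t(y-t)$ in layer $0$, and it vanishes in the other layers. Hence (8) holds and $X_1(0)=1$.

For $t\ge 0$, the sum of $P_{f,r}$ over $x$ is $\sum_\xi f(\xi,z)b_t(y-\lfloor\xi t\rfloor)$, which does not depend on $r$. The sum over $y$ of the left side of (6) is
$$\sum_\zeta\Big(\sum_ic_if_i(\zeta/r_i,z-\eta_i)\Big)b_t(x-\lfloor\zeta t\rfloor)=0.$$
So the line sums in (5) and (6) vanish.

Since the supports in $\xi$ are bounded, $P_{f,r}$ vanishes unless $|x|,|y|=O(t+1)$. By (3),
$$\sum_y|\Delta_{e_x}P_{f,r}|\le\frac{2\|f(\cdot,z)\|_1}{t+1},\qquad\sum_x|\Delta_{e_y}P_{f,r}|\le\frac{2\|f(\cdot,z)\|_1}{t+1}.$$
Proposition 3(ii) now solves (5) and (6) in each layer. All the fields obtained are bounded on each layer. $\square$

We can now determine the complexity of containment in a halfspace.

**Theorem 5.** Consider the problem of deciding whether the solution set $C$ of a weak lattice system satisfies $C\subset\{X\mid X_1(0)\le0\}$.

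(i) For $d\ge3$ and bounded systems, it is $\Pi^0_2$-complete.

(ii) For $d\ge3$ and homogeneous systems, it is $\Pi^0_2$-hard.

(iii) For $d\ge4$ and homogeneous systems, it is $\Pi^1_1$-complete.

In each case, hardness holds for systems that include $X_1\ge0$.

*Proof.* The upper bound in (i) is Theorem 2. In (iii), failure of the containment asserts the existence of countably many real numbers satisfying an arithmetical condition, so it is $\Sigma^1_1$.

It suffices to prove hardness in the smallest stated dimension. Indeed, after unused coordinates are added, solutions can be restricted to a slice or extended constantly. Also, by translation invariance, a system including $X_1\ge0$ fails the containment exactly when it has a solution with $X_1\ne0$.

For (i) and (ii), take a two-counter machine and modify it as follows. Every original transition also increments the third counter, and its guard is enlarged to contain $3$. Each marked transition is redirected to a new state. That state has a loop that decrements the third counter, and an exit to the original target with guard $\{1,2\}$ and displacement zero. Then erase all marks and put $w_\tau=32^{-\delta_{\tau,3}}$.

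The runs of the two machines correspond to each other, and $W_i=32^{-a_{i,3}}$. If the original run has infinitely many marked transitions, then $W_i=1$ infinitely often, so $\sum W_i=\infty$. If it has finitely many, then $i-a_{i,3}$ is eventually constant. Since $|a_i|\le2i$, we then have $\sum W_i4^{|a_i|}<\infty$.

Theorems 3 and 4 therefore give a homogeneous system on $\mathbb Z^3$ for which the following are equivalent:

- the original machine has a run with finitely many marked transitions;
- the system has a bounded solution with $X_1\ne0$;
- the system has a solution with $X_1\ne0$.

Proposition 2(i) gives (ii). A bounded solution can be scaled into the cube, which gives (i).

For (iii), apply Theorems 3 and 4 to the unmodified machine, with its marks and with weights $1$. Both summability conditions in Theorem 3 then say that $z_i$ takes each value only finitely often. Equivalently, the run has infinitely many marked transitions. Now use Proposition 2(ii). $\square$

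## 5. Containment of a convex set in a reverse convex set

In this section $A$ is the solution set of a lattice system, $C$ is the solution set of a weak lattice system in the same fields, and $B$ is the complement of $C$. Thus $A\subset B$ means that the union of the two systems is inconsistent.

**Theorem 6.** Consider the problem of deciding whether $A\subset B$.

(i) If the system of $C$ is bounded and the system of $A$ is weak, it is solvable in polynomial time, for every $d$.

(ii) If the system of $C$ is bounded, strict conditions are allowed for $A$, and $d\ge3$, it is $\Pi^0_2$-complete. Hardness holds already for $A=\{X\mid X_1(v)>0\text{ for all }v\}$.

(iii) If boundedness is not required and $d\ge4$, it is $\Pi^1_1$-complete, whether or not strict conditions are allowed for $A$.

*Proof.* (i) By Theorem 1, the union of the systems is consistent if and only if it has a constant solution. This is a linear program in $n$ variables.

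(ii) If no condition is strict, use (i). Otherwise, relax the strict conditions $\ell_i^v<0$ to weak ones, and let $C'$ be the solution set of the relaxed union. By Proposition 1, $A\subset B$ if and only if $C'\subset\{-\ell_i\le0\}$ for some strict $\ell_i$. By Theorem 2, this is a $\Pi^0_2$ condition.

For the stated $A$, and for a system of $C$ that includes $X_1\ge0$, the condition is $C\subset\{X_1(0)\le0\}$. Theorem 5(i) gives hardness.

(iii) Consistency is a $\Sigma^1_1$ property. For hardness, let $d=4$ and take the system from the proof of Theorem 5(iii). We force $X_1\ne0$ by weak inequalities. Add fields $N_0,\dots,N_4$ with $N_0\le X_1$ and $N_4=1$. For $i=1,\dots,4$, let $e_i$ be the $i$th unit vector, and add fields $U_i,V_i$ with
$$\Delta_{e_i}N_i=0,\qquad\Delta_{e_i}U_i=N_i,\qquad-V_i\le U_i\le V_i,$$
$$V_i(v+e_i)-2V_i(v)+V_i(v-e_i)\le2N_{i-1}(v).$$

Suppose that $N_{i-1}\le0$. On each line in direction $e_i$, the field $V_i$ is concave and nonnegative, hence constant. So $U_i$ is affine and bounded on that line, and $N_i=0$. Consequently $X_1=0$ would imply $N_4=0$, which is excluded.

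Conversely, a solution with $X_1(0)=1$ extends to the new fields. Let $N_i$ be the indicator of $\{v\mid v_j=0\text{ for all }j>i\}$, and put $U_i=v_iN_i$ and $V_i=|v_i|N_i$.

Thus the enlarged weak system is consistent exactly when the machine has a run with infinitely many marked transitions. Let $C$ be its solution set, and let $A$ be the whole space. $\square$

The construction uses one coordinate for time and two for dilations, and (iii) uses a fourth to count marks. We do not settle the bounded strict problem on $\mathbb Z^2$. For systems on $\mathbb Z^3$ without bounds, we obtain undecidability but not the exact complexity.

## 6. Application to Farkas lemmas for difference inequalities

The problem of ten Dam and Nieuwenhuis [4] is to characterize when one homogeneous weak lattice system implies another. The counterexample in [3] refutes one proposed form of certificate on $\mathbb Z$. In higher dimensions we can exclude whole classes of certificates.

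**Corollary 1.** Consider implications between homogeneous weak lattice systems on $\mathbb Z^d$.

(i) For $d\ge3$, there is no decidable relation between instances and finite strings such that an implication holds exactly when some string is related to it. The same is true for failure of the implication. Both statements also hold for the containment in Theorem 6(ii).

(ii) For $d\ge4$, there is no arithmetical relation between instances and infinite sequences of rationals such that an implication holds exactly when some sequence is related to it.

*Proof.* By translation invariance, the containment in Theorem 5 is the implication of the homogeneous system $X_1\le0$. A relation as in (i) would make the problem $\Sigma^0_1$ or $\Pi^0_1$, which is impossible for a $\Pi^0_2$-hard problem. A relation as in (ii) would make a $\Pi^1_1$-complete problem $\Sigma^1_1$. $\square$

Part (ii) covers any criterion that asks for countably many real multipliers subject to identities, inequalities and limit conditions defined arithmetically from the data. For bounded systems with $d\ge3$, the criterion of Theorem 2 has the lowest possible position in the arithmetical hierarchy.

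Finally, the same construction applies to statements of Liouville type.

**Corollary 2.** Let $d\ge3$. Given a homogeneous weak lattice system on $\mathbb Z^d$, it is $\Pi^0_2$-complete to decide whether $X_1$ is constant in every bounded solution.

*Proof.* After the bounds $-1\le X_j\le1$ are added, the property is the conjunction of the $2d$ containments in the halfspaces $\{\pm\Delta_{e_i}X_1(0)\le0\}$. So it is $\Pi^0_2$ by Theorem 2. In the systems used for Theorem 5(i), $X_1$ is summable on planes, so it is constant only if it is zero. This gives hardness. $\square$
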